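# ON THE LOSS OF POSITIVE MULTIPLIERS ALONG THE PARETO FRONT IN DIRECTIONALLY DIFFERENTIABLE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the Pareto front can lose its positive multipliers when the closedness hypothesis is removed from the Kuhn-Tucker theorems of Nguyen and Luu. For $p\ge2$ objectives and $n\ge p+2$ variables, we construct an unconstrained locally Lipschitz problem with convex directional derivatives whose front is a Lipschitz hypersurface. Their Abadie conditions hold at every global Pareto minimum, yet at almost every point of the front all multipliers but one must vanish. The dimension is optimal. If $n\le p+1$, the objectives are Hadamard differentiable, and the only constraint is a set with directionally differentiable distance function, then the contingent Abadie condition gives positive multipliers outside a set of values of zero $(p-1)$-dimensional measure. For the sum of a $C^m$ map and a locally Lipschitz semialgebraic map, minimized over a semialgebraic set, the corresponding sharp bound is $n\le p+m$.

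*Mathematics Subject Classification:* 90C46, 90C29, 28A75.

*Keywords:* Kuhn-Tucker necessary conditions, Abadie constraint qualification, directionally differentiable functions, Sard's theorem.

## 1. Introduction

A multiplier rule for a multiobjective program takes account of every objective only if the multipliers of the objectives are all positive. Such rules are usually proved in two steps. A constraint qualification shows that certain linearized systems are inconsistent, and a theorem of the alternative of Tucker type then produces the multipliers. For differentiable data the second step needs no further assumption. For directionally differentiable data it requires certain convex sets to be closed.

Maeda [13] obtains positive multipliers for differentiable problems under qualifications that involve the objectives as well as the constraints. Ishizuka [8] treats directional derivatives of inf-sup form, and Giorgi, Jiménez and Novo [7] extend Maeda's qualifications to convex directional derivatives. Nguyen and Luu [15, Theorems 4.4 and 4.5] include a set constraint, and assume an Abadie condition together with a closedness condition for each objective. Further regularity conditions are studied in [3], [19]. It is well known that an Abadie condition does not imply closedness at a given point; see Li, Nahak and Singer [11] for convex systems and [14] for a recent example. These results concern one point at a time. Sard's theorem, in turn, is used to obtain multipliers for almost all perturbations of a problem (see, e.g., [2]). We know of no earlier estimate of the part of the front of a fixed problem on which the Abadie condition holds and positive multipliers do not exist.

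This paper determines when that part must have zero $(p-1)$-dimensional measure, where $p$ is the number of objectives. Our main result, Theorem 4.4, is an unconstrained problem in any dimension $n\ge p+2$ that satisfies all hypotheses of [15, Theorem 4.5] except closedness at every global Pareto minimum. At almost every point of its front, only one objective can have a nonzero multiplier. The result is one of three exact thresholds. For Hadamard differentiable data, including the distance to the constraint set, the values at which the contingent Abadie condition fails to give positive multipliers form a null set:

a) for all problems with inequality, equality (with linear derivatives) and set constraints, if and only if $n\le p$;

b) for all problems with only a set constraint, if and only if $n\le p+1$;

c) for all problems with only a semialgebraic set constraint, and an objective that is a $C^m$ map plus a locally Lipschitz semialgebraic map, if and only if $n\le p+m$.

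The constructions use functions that are not constant on their critical sets, in the manner of Whitney [18] and Kaufman [10]. The front in Theorem 4.4 is a variant of the antichain that Janzer [9] builds from a singular function. The new difficulty is to realize such a front while keeping the Abadie conditions at every Pareto minimum and excluding positive multipliers almost everywhere.

Section 2 fixes the notation. Section 3 proves the positive halves of a)–c), and Section 4 constructs the examples showing that none of them can be improved.

## 2. Preliminaries

Let $n,p\ge2$ and $I=\{1,\dots,p\}$, let $J$ and $L$ be finite sets, and let $C\subset\mathbb R^n$ be nonempty. For real functions $f_k,g_j,h_\ell$ on $\mathbb R^n$, consider the problem

$$\min f(x)=(f_k(x))_{k\in I}\quad\text{s.t.}\quad g_j(x)\le0\ (j\in J),\quad h_\ell(x)=0\ (\ell\in L),\quad x\in C. \tag{VP}$$

Its feasible set is $M$, and $J(\bar x)=\{j:g_j(\bar x)=0\}$. Inequalities between vectors are componentwise, $e_k$ are the coordinate vectors, and $\mathbf 1=(1,\dots,1)$.

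A point $\bar x\in M$ is a *Pareto minimum* if no $x\in M$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. It is a *local Pareto minimum* if no such $x$ lies in some neighbourhood of $\bar x$. The *front* is the image under $f$ of the set of Pareto minima.

The contingent cone $T(A;\bar x)$ consists of the $v$ for which $\bar x+t_iv_i\in A$ for some $t_i\downarrow0$ and $v_i\to v$. Requiring $v_i=v$ gives the radial cone $Z(A;\bar x)$. The negative polar of a cone $K$ is $K^*$.

A map $\Psi$ is *Hadamard differentiable* at $x$ if the finite limit

$$d\Psi(x;v)=\lim_{t\downarrow0,\ v'\to v}\frac{\Psi(x+tv')-\Psi(x)}t$$

exists for all $v$. Then $d\Psi(x;\cdot)$ is continuous and positively homogeneous, and $\Psi(x+v)=\Psi(x)+d\Psi(x;v)+o(|v|)$. For a locally Lipschitz map it suffices that the limits with $v'=v$ (the Dini derivatives) exist. If $df_k(x;\cdot)$ is convex, it is the support function of the Dini subdifferential $\partial_Df_k(x)$.

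**Definition 2.1.** *Let $f,g,h$ be Hadamard differentiable at $\bar x\in M$. Put*

$$Q^i=\{x\in M:f_k(x)\le f_k(\bar x)\text{ for all }k\ne i\},$$

$$C_d(\bar x)=\{v\in T(C;\bar x):df(\bar x;v)\le0,\ dg_j(\bar x;v)\le0\ (j\in J(\bar x)),\ dh(\bar x;v)=0\}.$$

*The contingent and the radial Abadie conditions are, respectively,*

$$C_d(\bar x)\subset\bigcap_{i\in I}T(Q^i;\bar x), \tag{2.1}$$

$$C_d(\bar x)\cap Z(C;\bar x)\subset\bigcap_{i\in I}Z(Q^i;\bar x). \tag{2.2}$$

These are conditions (4.3) and (4.4) of [15]. When $C=\mathbb R^n$, (2.2) implies (2.1). At a local Pareto minimum, (2.1) gives

$$df(\bar x;v)=0\quad\text{for all }v\in C_d(\bar x). \tag{2.3}$$

Indeed, if $v\in T(Q^i;\bar x)$ and $df_i(\bar x;v)<0$, there are points of $Q^i$ arbitrarily near $\bar x$ at which $f_i<f_i(\bar x)$.

**Definition 2.2.** *Suppose in addition that $dh_\ell(\bar x;\cdot)=\langle c_\ell,\cdot\rangle$ for $\ell\in L$. The strong Kuhn-Tucker condition holds at $\bar x$ if the following is true. For every closed convex cone $K\subset T(C;\bar x)$, and all compact convex sets $F_k,G_j$ whose support functions majorize $df_k(\bar x;\cdot),dg_j(\bar x;\cdot)$, there are $\lambda_k>0$, $\mu_j\ge0$ and $\nu_\ell\in\mathbb R$ with*

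$$0\in\sum_{k\in I}\lambda_kF_k+\sum_{j\in J(\bar x)}\mu_jG_j+\sum_{\ell\in L}\nu_\ell c_\ell+K^*. \tag{2.4}$$

For convex derivatives this is the conclusion of [15, Theorem 4.5] for all $K$. In general it gives the conclusion of [15, Theorem 4.4] for every choice of bounded sets from the inf-sup representations used there.

**Definition 2.3.** *A local Pareto minimum $\bar x$ is exceptional if $f,g,h$ and the distance function $\operatorname{dist}_C$ are Hadamard differentiable at $\bar x$, the map $dh(\bar x;\cdot)$ is linear, (2.1) holds, and the strong Kuhn-Tucker condition fails. The set of exceptional points is denoted by $X$.*

The requirement on $\operatorname{dist}_C$ is automatic when $C$ is convex or semialgebraic. For the standard properties of semialgebraic sets we refer to [5].

We write $\mathcal H^s$ for Hausdorff outer measure. A set is *countably $k$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^k$. The sign $\lesssim$ denotes an inequality up to a constant factor. Besides Rademacher's theorem and the area formula [6], we use two classical results.

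**Proposition 2.4** [6, 3.4.3]. *Let $F$ be a $C^m$ map, $m\ge1$, from an open subset of $\mathbb R^e$ into $\mathbb R^p$, and let $0\le k<e$. The image of $\{x:\operatorname{rank}F'(x)\le k\}$ is $\mathcal H^{k+(e-k)/m}$-null.*

**Proposition 2.5** [17, Chapter VI, §2]. *Every nonempty closed set $A\subset\mathbb R^n$ has a regularized distance $\rho_A$. This function is continuous on $\mathbb R^n$ and $C^\infty$ outside $A$, with $\operatorname{dist}_A\le\rho_A\lesssim\operatorname{dist}_A$ and $|\nabla^j\rho_A|\lesssim\rho_A^{1-j}$. The constants depend only on $n$ and $j$.*

## 3. Kuhn-Tucker conditions at almost every efficient value

If $\Psi$ is Hadamard differentiable at $x$, write $\psi_x=d\Psi(x;\cdot)$ and

$$\operatorname{Lin}(\Psi;x)=\{w:\psi_x(v+w)=\psi_x(v)+\psi_x(w)\text{ for all }v\}.$$

This set is closed under addition, negation and positive scaling. It is therefore a subspace, and $\psi_x$ is linear on it. For real Lipschitz functions that are everywhere directionally differentiable, the next lemma is due to Luiro [12, Theorem 2.6]. We prove the pointwise form that we need.

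**Lemma 3.1.** *Let $\Psi$ map $\mathbb R^n$ into a Euclidean space. Let $S$ be the set of points $x$ at which $\Psi$ is Hadamard differentiable and $\dim\operatorname{Lin}(\Psi;x)\le n-2$. Then $S$ is a countable union of Lipschitz images of subsets of $\mathbb R^{n-2}$, on each of which $\Psi$ is Lipschitz.*

*Proof.* For $x\in S$, choose a coordinate projection $\pi:\mathbb R^n\to\mathbb R^{n-2}$ that is injective on $\operatorname{Lin}(\Psi;x)$. By continuity of $\psi_x$ and compactness, there is an integer $k\ge1$ such that

$$\max_{|v|\le k}|\psi_x(v+w)-\psi_x(v)-\psi_x(w)|>4/k\quad\text{whenever }|w|=1,\ |\pi w|\le1/k. \tag{3.1}$$

Next choose an integer $l\ge1$ such that

$$|\Psi(x+tv)-\Psi(x)-t\psi_x(v)|\le t/k\quad\text{for }|v|\le k+1,\ 0<t\le1/l. \tag{3.2}$$

The space of continuous maps on a closed ball is separable. Hence $S$ splits into countably many pieces on each of which $\pi,k,l$ are constant, $|x-x'|\le1/l$, and $|\psi_x(v)-\psi_{x'}(v)|\le1/k$ for $|v|\le k$.

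Let $x$ and $x'=x+tw$ lie in one piece, with $|w|=1$ and $t>0$. Apply (3.2) to the three differences in

$$\Psi(x'+tv)-\Psi(x)=[\Psi(x'+tv)-\Psi(x')]+[\Psi(x')-\Psi(x)].$$

This gives $|\psi_x(v+w)-\psi_x(v)-\psi_x(w)|\le4/k$ for $|v|\le k$. By (3.1), $|\pi w|>1/k$, so $\pi$ has a Lipschitz inverse on the piece. The maps $\psi_x$ are uniformly bounded on the unit sphere as $x$ ranges over the piece. Thus (3.2) also shows that $\Psi$ is Lipschitz there. □

**Lemma 3.2.** *Let $\Psi=(f,g,h,\operatorname{dist}_C)$. If $x\in X$, then $\dim\operatorname{Lin}(\Psi;x)\le n-2$.*

*Proof.* Suppose that $\operatorname{Lin}(\Psi;x)$ contains a hyperplane $e^\perp$. Each component of $\psi_x$ is then a linear form plus a multiple of $|\langle e,\cdot\rangle|$. So it is the maximum or the minimum of two forms $\langle a,\cdot\rangle$ and $\langle a',\cdot\rangle$.

Let $F$ be a compact convex set whose support function majorizes such a component. For a maximum, $[a,a']\subset F$. For a minimum, strict separation shows that $F$ meets $[a,a']$, and any common point defines a linear majorant. Consequently the sets $F_k,G_j$ of Definition 2.2 contain polytopes $F'_k,G'_j$ whose support functions still majorize the derivatives.

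The cone $T=T(C;x)$ is the zero set of the nonnegative function $d(\operatorname{dist}_C)(x;\cdot)$. It is therefore $e^\perp$, a half-space, or $\mathbb R^n$. For each $i$, the set

$$F'_i+\sum_{k\ne i}\mathbb R_+F'_k+\sum_{j\in J(x)}\mathbb R_+G'_j+\sum_{\ell\in L}\mathbb Rc_\ell+T^*$$

is thus a polyhedron. If it did not contain $0$, strict separation would give $v\in C_d(x)$ with $df_i(x;v)<0$, contrary to (2.3). Add the resulting $p$ inclusions, as in [15, Theorem 3.1], and use $T^*\subset K^*$. We obtain (2.4), so $x\notin X$. □

**Lemma 3.3.** *Let $J=L=\emptyset$. There is an $\mathcal H^{p-1}$-null set $\mathcal N\subset\mathbb R^p$ with the following property. If $x\in X$ and $f(x)\notin\mathcal N$, then every linear subspace contained in $df(x;T(C;x))$ has dimension at most $p-2$.*

*Proof.* Consider the open balls $B$ with rational centre and radius such that $f$ has a Pareto minimum on $C\cap B$. For each of them take the usual max-min scalarization

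$$\theta_B(y)=\sup_{x'\in C\cap B}\ \min_{k\in I}\,(y_k-f_k(x')).$$

It is nonnegative on $f(C\cap B)$ and vanishes at the value of every Pareto minimum on $C\cap B$. It is therefore finite, Lipschitz and nondecreasing, and $\theta_B(y+t\mathbf 1)=\theta_B(y)+t$.

The zero set of $\theta_B$ is a Lipschitz graph over $\mathbf 1^\perp$. Its set of nondifferentiability is Lebesgue null and invariant under translations along $\mathbf 1$. These two sets thus meet in an $\mathcal H^{p-1}$-null set. Let $\mathcal N$ be the union of these intersections over all $B$.

Let $x\in X$ with $f(x)\notin\mathcal N$, and choose $B$ such that $x$ is a Pareto minimum on $C\cap B$. Then $\lambda=\nabla\theta_B(f(x))$ satisfies $\lambda\ge0$ and $\sum\lambda_k=1$. Since $x$ minimizes $\theta_B\circ f$ on $C\cap B$,

$$\langle\lambda,df(x;v)\rangle\ge0\quad\text{for all }v\in T(C;x). \tag{3.3}$$

For $K$ and $F_k$ as in Definition 2.2, the support function of the compact convex set $\sum\lambda_kF_k$ is nonnegative on $K$. Separation gives $0\in\sum\lambda_kF_k+K^*$. As $x$ is exceptional, $\lambda_i=0$ for some $i$.

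By (3.3), a subspace contained in $df(x;T(C;x))$ lies in $\lambda^\perp$. By (2.3), it does not contain the vector $-e_i\in\lambda^\perp$. Its dimension is therefore at most $p-2$. □

**Theorem 3.4.** *The sets $X$ and $f(X)$ are countably $(n-2)$-rectifiable. Moreover, $\mathcal H^{p-1}(f(X))=0$ in each of the following cases:*

*a) $n\le p$;*

*b) $J=L=\emptyset$ and $n\le p+1$;*

*c) $J=L=\emptyset$, the set $C$ is semialgebraic, $f$ is the sum of a $C^m$ map ($m\ge1$) and a locally Lipschitz semialgebraic map, and $n\le p+m$.*

*Proof.* Rectifiability follows from Lemmas 3.1 and 3.2, and it implies a).

b) We may assume $n=p+1$. It suffices to treat a subset $\gamma(D)$ of $X$, where $D\subset\mathbb R^{p-1}$ and both $\gamma$ and $F=f\circ\gamma$ are Lipschitz on $D$. Extend $\gamma$ and $F$ to Lipschitz maps on $\mathbb R^{p-1}$.

Discard the points $a\in D$ at which one of the extensions is not differentiable, or $T(D;a)\ne\mathbb R^{p-1}$, or $\operatorname{rank}F'(a)<p-1$. Their image under $F$ is $\mathcal H^{p-1}$-null, by Rademacher's theorem, the density theorem applied to $\overline D$, and the area formula.

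Let $a$ be a remaining point and $x=\gamma(a)$. Differentiating along sequences in $D$ gives

$$\gamma'(a)b\in T(C;x),\qquad F'(a)b=df(x;\gamma'(a)b)\qquad(b\in\mathbb R^{p-1}).$$

So $df(x;T(C;x))$ contains a subspace of dimension $p-1$, and $f(x)\in\mathcal N$ by Lemma 3.3.

c) Let $R$ be the semialgebraic summand of $f$. The map $(R,\operatorname{dist}_C)$ is locally Lipschitz and semialgebraic, hence Hadamard differentiable everywhere. Adding a $C^1$ map does not change $\operatorname{Lin}$. By Lemma 3.2,

$$X\subset S:=\{x\in C:\dim\operatorname{Lin}((R,\operatorname{dist}_C);x)\le n-2\}.$$

The set $S$ is semialgebraic by the Tarski-Seidenberg theorem, and it has dimension at most $n-2$ by Lemma 3.1. Partition it into finitely many $C^m$ manifolds on each of which $R$, and hence $f$, is $C^m$.

Let $S'$ be one of them, of dimension $e$. Its tangent space at $x$ lies in $T(C;x)$. By Lemma 3.3, $f|_{S'}$ has rank at most $p-2$ at each $x\in X\cap S'$ with $f(x)\notin\mathcal N$. If $e\le p-2$, all of $f(S')$ is $\mathcal H^{p-1}$-null. Otherwise Proposition 2.4 gives the conclusion, because

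$$p-2+\frac{e-p+2}m\le p-2+\frac{n-p}m\le p-1.\qquad\square$$

## 4. Failure of the Kuhn-Tucker conditions in higher dimensions

Throughout this section $C=\mathbb R^n$. For an unconstrained problem with convex directional derivatives, the multipliers at $x$ form the cone

$$\Lambda(x)=\Big\{\lambda\ge0:0\in\sum_k\lambda_k\partial_Df_k(x)\Big\}=\{\lambda\ge0:\langle\lambda,df(x;v)\rangle\ge0\text{ for all }v\}.$$

We use the standard function for which Farkas' lemma fails,

$$\sigma(u)=|u|-u_1,\qquad u\in\mathbb R^2.$$

It is sublinear and nonnegative, and vanishes exactly when $u_2=0$ and $u_1\ge0$. Since $\sigma(1,t)\le t^2/2$, for $a\ge0$ we have

$$a\sigma(u)+bu_2\ge0\text{ for all }u\iff b=0. \tag{4.1}$$

Fronts will be identified as follows. Let $\Phi:\mathbb R^p\to\mathbb R$ be strictly increasing in each variable, and let $\Sigma=\{\Phi=0\}$ meet every line parallel to $\mathbf 1$. If $\Phi\circ f\ge0$ on $M$ and $\Sigma\subset f(M)$, then the front is $\Sigma$.

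With a degenerate inequality constraint, the failure at one point is easily spread over the whole front.

**Example 4.1.** Let $n\ge p+1$ and $x=(w,z,u)\in\mathbb R^{p-1}\times\mathbb R^{n-p-1}\times\mathbb R^2$. Minimize

$$f_k=w_k\quad(k<p),\qquad f_p=-\sum_{k<p}w_k+u_2+u_1^2+|z|^2$$

subject to $\sigma(u)\le0$. The Pareto minima are the points $\bar x=(\bar w,0,0)$, and the front is the hyperplane $\mathbf 1^\perp$.

The cone $C_d(\bar x)$ consists of the vectors $v=(0,z,u)$ with $\sigma(u)=0$. For $t>0$, the point $\bar x+tv$ lies in $Q^p$. For $i<p$, increasing its coordinate $w_i$ by $t^2|v|^2$ puts it in $Q^i$. Thus (2.1) holds. Multipliers in (2.4), with $K=\mathbb R^n$ and the Dini subdifferentials, must satisfy $\lambda_1=\dots=\lambda_p$ and $\lambda_pu_2+\mu\sigma(u)\ge0$ for all $u$. By (4.1), $\lambda=0$. Every Pareto minimum is exceptional, so Theorem 3.4 a) is sharp.

Without constraints, Theorem 3.4 c) rules out a semialgebraic example of this kind. We shall place the Pareto minima on a fractal set instead.

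The following observation gives the required smoothness. Let $\Gamma$ be closed, $\rho=\rho_\Gamma$ and $\beta>m$. Suppose that $F$ is smooth outside $\Gamma$, that $|F(x)-F(\bar x)|\lesssim|x-\bar x|^\beta$ for $\bar x\in\Gamma$, and that $|\nabla^jF|\lesssim\rho^{\beta-j}$ outside $\Gamma$ for $1\le j\le m$. By induction on $j$, the map $F$ is $C^m$ and its derivatives of orders $1,\dots,m$ vanish on $\Gamma$. This applies in particular to $\rho^\beta\omega(\log\rho)$, extended by zero on $\Gamma$, for every smooth periodic $\omega$.

**Lemma 4.2.** *Let $l,m,N$ be positive integers with $N>lm$, and let $\Sigma\subset\mathbb R^{l'}$ be a bi-Lipschitz image of $\mathbb R^l$. There exist $\alpha>m$, $c_0\in(0,1)$, a closed set $\Gamma\subset\mathbb R^N\times\{0\}\subset\mathbb R^N\times\mathbb R^2$ and a $C^m$ map $Y:\mathbb R^{N+2}\to\mathbb R^{l'}$ such that, with $\rho=\rho_\Gamma$:*

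*a) $Y(\Gamma)=\Sigma$, and $\Gamma\cap Y^{-1}(B)$ is compact for every compact $B$;*

*b) $|Y(x)-Y(\bar x)|\lesssim|x-\bar x|^\alpha$ for $x\in\mathbb R^{N+2}$ and $\bar x\in\Gamma$;*

*c) for every $\bar x\in\Gamma$, unit vector $v$, $r\in(0,1]$ and $s\in\mathbb R$, there is $t\in[c_0r,r]$ with*

$$\rho(\bar x+tv)\ge c_0r,\qquad\log\rho(\bar x+tv)\in s+\mathbb Z.$$

*Proof.* Put $a=k^N$ and $b=2k^l$, with the integer $k$ so large that $\alpha=\log a/\log b>m$. Let $E\subset[0,1)$ be the compact set of numbers having a base $b$ expansion with only even digits.

At each place, a point of $E^N$ has one of $k^{lN}=a^l$ digit vectors. Fix a bijection of these vectors with $\{0,\dots,a-1\}^l$, apply it at each place, and read the result in base $a$. This defines a surjection $Y_0:E^N\to[0,1]^l$. If $z,z'$ first differ at place $j$, then $|z-z'|\ge b^{-j}$ and $|Y_0(z)-Y_0(z')|\le\sqrt l\,a^{1-j}$. Hence $|Y_0(z)-Y_0(z')|\lesssim|z-z'|^\alpha$.

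Regard $\mathbb Z^l\subset\mathbb R^N\subset\mathbb R^{N+2}$ by appending zeros. Put $\Gamma=E^N+2\mathbb Z^l$ and $Y_0(z+2\nu)=Y_0(z)+\nu$. The estimate persists, since different translates of $E^N$ are at distance at least $1$ and $\alpha>1$. Composing $Y_0$ with the parametrization of $\Sigma$ defines $Y$ on $\Gamma$, and a) holds.

Outside $\Gamma$ put $Y=\sum_i\varphi_iY(x_i)$, where $(\varphi_i)$ is a Whitney partition of unity and $x_i\in\Gamma$ is nearest to the $i$-th Whitney cube [17, Chapter VI]. The supports have bounded overlap. On the support of $\varphi_i$ we have $|x-x_i|\lesssim\rho(x)$ and $|\nabla^j\varphi_i|\lesssim\rho^{-j}$. The identity

$$Y(x)-Y(\bar x)=\sum_i\varphi_i(x)\,(Y(x_i)-Y(\bar x))$$

gives b). Differentiating it, with $\bar x$ nearest to the point considered, gives $|\nabla^jY|\lesssim\rho^{\alpha-j}$. So $Y$ is $C^m$.

Every coordinate of a point of $\Gamma$ lies in $E+2\mathbb Z$. This set misses all the open intervals $b^{-j}(2i+1,2i+2)$, where $i\in\mathbb Z$ and $j\ge0$. A segment of length $r\le1$ has a coordinate projection of length at least $r/\sqrt{N+2}$. It therefore contains a point at distance at least $cr$ from $\Gamma$, with $c>0$ fixed.

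By continuity, $t\mapsto\rho(\bar x+tv)$ takes every value in $[0,cr]$ on $[0,r]$. Choose a value in $[cr/3,cr]$ whose logarithm lies in $s+\mathbb Z$. Since $\rho(\bar x+tv)\lesssim t$, this proves c). □

In the first construction the only nonsmooth term is a Euclidean norm in one objective.

**Theorem 4.3.** *Let $p\ge2$, $m\ge1$, $n\ge p+m+1$ and $0<\varepsilon<1$. Denote by $u$ the last two coordinates of $x\in\mathbb R^n$. There is a map $f:\mathbb R^n\to\mathbb R^p$, with $f-|u|e_p$ of class $C^m$, whose unconstrained problem has the following properties:*

*a) the front is the graph of a $C^\infty$ function on $\mathbb R^{p-1}$;*

*b) conditions (2.1) and (2.2) hold at every Pareto minimum;*

*c) there is a closed set $D\subset\mathbb R^{p-1}$, of measure greater than $1-\varepsilon$ in each translate of $[0,1]^{p-1}$, such that $\Lambda(\bar x)=\mathbb R_+e_p$ at every Pareto minimum whose value lies above $D$.*

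*Proof.* Write $x=(w,z,u)\in\mathbb R^{p-2}\times\mathbb R^{n-p}\times\mathbb R^2$. Apply Lemma 4.2 with $\Sigma=\mathbb R$ and $N=n-p$, so that $Y$ and $\rho$ are functions of $(z,u)$. Fix $\beta\in(m,\alpha)$ and choose three $C^\infty$ functions.

- The function $\psi:\mathbb R\to\mathbb R$ has a nonnegative $1$-periodic derivative whose zero set is nowhere dense and has measure greater than $1-\varepsilon$ in $[0,1]$. Thus $\psi$ is strictly increasing.
- The map $\omega:\mathbb R\to\mathbb R^{p-1}$ is $1$-periodic and takes the values $-\mathbf 1$ and $pe_i-\mathbf 1$ for all $i<p$.
- The function $\zeta:\mathbb R\to\mathbb R$ vanishes on $(-\infty,0]$ and satisfies

$$0<\zeta(\delta)\le\min_{s\in\mathbb R}\,[\psi(s+\delta^\beta/2)-\psi(s)]\qquad(\delta>0). \tag{4.2}$$

The right side of (4.2) is positive and increasing in $\delta$. So one can take for $\zeta$ a sum of sufficiently small multiples of smooth step functions vanishing exactly on $(-\infty,1/j]$, $j\ge1$. Define

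$$\begin{aligned}
f_k&=w_k+\rho^\beta\omega_k(\log\rho)\qquad(k\le p-2),\\
f_{p-1}&=Y+u_2-\textstyle\sum_{k\le p-2}w_k+\rho^\beta\omega_{p-1}(\log\rho),\\
f_p&=-\psi(f_1+\dots+f_{p-1})+\sigma(u)+\zeta(\rho).
\end{aligned}$$

All derivatives of $\zeta$ vanish at $0$, so the observation before Lemma 4.2 shows that $f-|u|e_p$ is $C^m$.

Let $\Phi(y)=y_p+\psi(y_1+\dots+y_{p-1})$. Then $\Phi\circ f=\sigma(u)+\zeta(\rho)$ is nonnegative and vanishes exactly on $P=\mathbb R^{p-2}\times\Gamma$. Also $f(P)=\{\Phi=0\}$. Hence $P$ is the set of Pareto minima, and a) holds.

Let $\bar x\in P$ and $s=\sum_{k<p}f_k(\bar x)$. In the direction $v=(w,z,u)$,

$$df(\bar x;v)=\Big(w_1,\dots,w_{p-2},\ u_2-\sum_kw_k,\ \sigma(u)-\psi'(s)u_2\Big).$$

By (4.1), a vector $\lambda\ge0$ belongs to $\Lambda(\bar x)$ exactly when $\lambda_1=\dots=\lambda_{p-1}=\psi'(s)\lambda_p$. This proves c) with $D=\{y\in\mathbb R^{p-1}:\psi'(\sum y_k)=0\}$, whose measure is given by Fubini's theorem.

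To prove b), let $v\in C_d(\bar x)$ be a unit vector. Adding the first $p-1$ inequalities in $df(\bar x;v)\le0$ gives $u_2\le0$. The last inequality then gives $\sigma(u)=0$, whence $u_2=0$ and $w=0$.

Fix $i\in I$ and a small $r>0$. Lemma 4.2 c) provides a point $\bar x+tv$, with $0<t\le r$, at which $\rho\ge c_0r$ and $\omega(\log\rho)$ is any prescribed value of $\omega$. Between $\bar x$ and this point, $Y$ changes by $O(r^\alpha)=o(\rho^\beta)$.

If $i=p$, prescribe $-\mathbf 1$. Then $f_1,\dots,f_{p-1}$ all decrease. If $i<p$, prescribe $pe_i-\mathbf 1$. Then $f_k$ decreases for $k\ne i,p$, while $f_1+\dots+f_{p-1}$ increases by at least $\rho^\beta/2$. By (4.2), $f_p$ does not increase. In both cases $\bar x+tv\in Q^i$. Letting $r\downarrow0$ gives (2.2), and hence (2.1). □

We now pass from positive measure to full measure.

**Theorem 4.4.** *Let $p\ge2$ and $n\ge p+2$. There is a locally Lipschitz map $f:\mathbb R^n\to\mathbb R^p$, Hadamard differentiable everywhere and with all $df_k(x;\cdot)$ convex, whose unconstrained problem has the following properties:*

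*a) the front $\Sigma$ is a Lipschitz graph over $\mathbf 1^\perp$, and $f$ is $C^1$ outside the closed set of Pareto minima;*

*b) conditions (2.1) and (2.2) hold at every Pareto minimum;*

*c) for $\mathcal H^{p-1}$-almost every $y\in\Sigma$ there is $j\in I$ such that $\Lambda(x)=\mathbb R_+e_j$ for all $x\in f^{-1}(y)$.*

*Proof.* Write $x=(z,u)\in\mathbb R^{n-2}\times\mathbb R^2$. We shall use Lemma 4.2 with $l=p-1$, $m=1$ and $N=n-2$. The exponent $\alpha$ in its proof does not depend on $\Sigma$. We may therefore first fix numbers

$$1<\kappa<\beta<\alpha,\qquad a>1\ \text{ with }\ \kappa a<\beta/a,\qquad\vartheta=\beta/\alpha<1.$$

*Step 1: the front.* Let $0<q<1/2$. Let $\phi$ be the distribution function on $[0,1]$ of a number whose binary digits are independent and equal to $0$ with probability $q$. Extend it by $\phi(t+1)=\phi(t)+1$. This is a strictly increasing singular homeomorphism of $\mathbb R$ [16], so both $\phi$ and $\phi^{-1}$ have derivative zero almost everywhere.

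The increment of $\phi$ over a dyadic interval of length $2^{-k}$ lies between $q^k$ and $(1-q)^k$. Taking $q$ close to $1/2$, we obtain

$$\delta^a\lesssim\phi(t+\delta)-\phi(t)\lesssim\delta^{1/a}\qquad(t\in\mathbb R,\ 0\le\delta\le1). \tag{4.3}$$

The identity function satisfies the same bounds. Put

$$\Phi(y)=y_p+\sum_{k<p}\phi(y_k),\qquad\Sigma=\{\Phi=0\}.$$

Each line parallel to $\mathbf 1$ meets $\Sigma$ once. The difference $\xi$ of two points of $\Sigma$ has $\min_k\xi_k\le0\le\max_k\xi_k$. Hence $\max_k|\xi_k|$ is at most twice the length of the projection of $\xi$ on $\mathbf 1^\perp$. So $\Sigma$ is a Lipschitz graph over $\mathbf 1^\perp$.

Let $\pi_j$ delete the $j$-th coordinate. The inequality $\Phi(y)\ge0$ is equivalent to $y_j\ge\theta_j(\pi_jy)$, with equality on $\Sigma$, where

$$\theta_p=-\sum_{k<p}\phi(y_k),\qquad\theta_j=\phi^{-1}\Big(-y_p-\sum_{k\ne j,p}\phi(y_k)\Big)\quad(j<p).$$

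By the chain rule, and Fubini's theorem in $y_p$ when $j<p$, each $\theta_j$ has Fréchet derivative zero almost everywhere.

Let $\Sigma_j=\{y\in\Sigma:\nabla\theta_j(\pi_jy)=0\}$. All $p$ projections of the Borel set $\Sigma\setminus\bigcup_j\Sigma_j$ are null. The Jacobians of the $\pi_j$ on $\Sigma$ are the absolute values of the coordinates of a unit normal, so their sum is at least $1$. By the area formula, $\Sigma\setminus\bigcup_j\Sigma_j$ is $\mathcal H^{p-1}$-null.

By Egorov's theorem and inner regularity, almost all of $\Sigma$ is covered by disjoint nonempty compact sets $B_s\subset\Sigma_{j(s)}$, $s=1,2,\dots$, on each of which the differentiability is uniform. Thus, with $j=j(s)$,

$$|\theta_j(\pi_jy+t\mathbf 1)-y_j|\le|t|\,\epsilon_s(|t|)\qquad(y\in B_s,\ |t|\le1),$$

where $\epsilon_s$ is continuous and nondecreasing on $[0,\infty)$ and $\epsilon_s(0)=0$.

The function $\tau_s(t)=\int_0^{2|t|}\epsilon_s$ is convex and $C^1$. It majorizes $|t|\epsilon_s(|t|)$, and $\tau_s(0)=\tau_s'(0)=0$. Define

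$$U_s(u)=u_2(\mathbf 1-e_j)+(\sigma(u)+\tau_s(u_2))\,e_j,\qquad j=j(s).$$

Since $\tau_s(\chi t)\le\chi\tau_s(t)$ for $0\le\chi\le1$, we have

$$\Phi(y+\chi U_s(u))\ge0\qquad(y\in B_s,\ |u|\le1,\ 0\le\chi\le1). \tag{4.4}$$

*Step 2: a $C^1$ problem with front $\Sigma$.* Take $\Gamma,Y,\rho,c_0$ from Lemma 4.2. Let $\omega$ be a smooth $1$-periodic curve in the simplex $\operatorname{co}\{e_1,\dots,e_p\}$ that visits every vertex. For a constant $A\ge0$, set

$$f^0=Y+\rho^\kappa\omega(\log\rho)+(A\rho^\alpha-\rho^\beta)\mathbf 1.$$

This map is $C^1$. On $\Gamma$ it equals $Y$ and has derivative zero.

We claim that there is $r_0\in(0,1]$, independent of $A$, with the following property. If $\bar x\in\Gamma$, $0<\rho(x)\le r_0$ and $|x-\bar x|\le\rho(x)^\vartheta$, then

$$\Phi(f^0(x)+\xi)>\Phi(Y(\bar x)+\xi)\quad\text{for all }\xi\in\mathbb R^p. \tag{4.5}$$

Indeed, $|Y(x)-Y(\bar x)|\lesssim\rho^\beta$, and some coordinate $\omega_i(\log\rho)$ is at least $1/p$. Thus, with a fixed constant $b$,

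$$f^0(x)\ge Y(\bar x)-b\rho^\beta\mathbf 1+p^{-1}\rho^\kappa e_i.$$

By (4.3), the second term lowers $\Phi$ by at most a constant times $\rho^{\beta/a}$. The third raises it by at least a positive constant times $\rho^{\kappa a}$. Since $\kappa a<\beta/a$, the claim follows.

Let $\bar x\in\Gamma$ be nearest to $x$. If $0<\rho(x)\le r_0$, then (4.5) with $\xi=0$ gives $\Phi(f^0(x))>0$. If $\rho(x)>r_0$, then $|Y(x)-Y(\bar x)|+\rho^\beta\lesssim\rho^\alpha$. We fix $A$ so large that in this case every coordinate of $f^0(x)$ exceeds that of $Y(\bar x)$. Therefore

$$\Phi\circ f^0>0\quad\text{outside }\Gamma. \tag{4.6}$$

Finally, let $\bar x\in\Gamma$, $|v|=1$ and $i\in I$. For every sufficiently small $r>0$,

$$\text{there is }t\in[c_0r,r]\text{ with }f^0_k(\bar x+tv)<f^0_k(\bar x)\text{ for all }k\ne i. \tag{4.7}$$

To see this, use Lemma 4.2 c) to arrange $\omega(\log\rho)=e_i$. For $k\ne i$, the change in $f^0_k$ is then at most $O(r^\alpha)-(c_0r)^\beta$, which is negative.

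*Step 3: removing the multipliers.* The sets $\Gamma_s=\Gamma\cap Y^{-1}(B_s)$ are nonempty, compact and disjoint. Choose $1\ge R_1>R_2>\dots$, tending to $0$, such that:

- $\rho\le r_0$ wherever $\operatorname{dist}_\Gamma\le R_1$;
- $|\tau_s'|\le1$ on $[-R_s,R_s]$;
- for all $s\ge1$,

$$(s+1)R_{s+1}\le\operatorname{dist}(\Gamma_{s+1},\Gamma_1\cup\dots\cup\Gamma_s). \tag{4.8}$$

Put

$$V_s=\{x=(z,u):\operatorname{dist}_{\Gamma_s}(x)<|u|^\vartheta<R_s\}.$$

These sets are disjoint. Indeed, a point of $V_{s'}\cap V_{s+1}$ with $s'\le s$ would be at distance less than $R_{s+1}$ from both $\Gamma_{s'}$ and $\Gamma_{s+1}$, contrary to (4.8).

Let $\eta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $u\ne0$ define

$$\chi_s(x)=\eta\Big(\frac{|u|^\vartheta}{R_s}\Big)\,\eta\Big(\frac{\rho_{\Gamma_s}(x)}{|u|^\vartheta}\Big),\qquad\Delta_s(x)=2^{-s}\chi_s(x)U_s(u),$$

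and put $\Delta_s(z,0)=0$. The required map is

$$f=f^0+\sum_{s\ge1}\Delta_s.$$

The map $\Delta_s$ vanishes outside $V_s$, and $\overline{V_s}\cap\{u=0\}\subset\Gamma_s$. So it is $C^1$ outside $\Gamma_s$ and vanishes near each point of $\Gamma\setminus\Gamma_s$. On $V_s$ we have

$$|\nabla\chi_s|\lesssim|u|^{-1},\qquad|U_s|\lesssim|u|,\qquad|\nabla U_s|\lesssim1,$$

with constants independent of $s$. Hence $\Delta_s$ is Lipschitz on $\mathbb R^n$ with constant $O(2^{-s})$, and $f$ is locally Lipschitz. Since $R_s\to0$, the sum is locally finite outside $\Gamma$, and $f$ is $C^1$ there.

Let $x\in V_s$, and let $\bar x\in\Gamma_s$ be nearest to $x$. Then $0<|u|\le\rho(x)\le r_0$ and $|x-\bar x|<|u|^\vartheta\le\rho(x)^\vartheta$. By (4.5) with $\xi=\Delta_s(x)$, together with (4.4), we get $\Phi(f(x))>0$. In view of (4.6), $\Phi\circ f>0$ everywhere outside $\Gamma$. As $f(\Gamma)=\Sigma$, the set of Pareto minima is $\Gamma$. This proves a).

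At points of $\Gamma$ the series can be differentiated term by term along rays, because the Lipschitz constants are summable. Let $\bar x\in\Gamma_s$ and $v=(z,u)$. If $u\ne0$, then $\chi_s(\bar x+tv)=1$ for small $t>0$, since $\vartheta<1$. If $u=0$, then $\Delta_s(\bar x+tv)=0$. Consequently

$$df(\bar x;v)=\begin{cases}2^{-s}\big(u_2(\mathbf 1-e_{j(s)})+\sigma(u)e_{j(s)}\big),&\bar x\in\Gamma_s,\\[2pt]0,&\bar x\in\Gamma\setminus\bigcup_s\Gamma_s.\end{cases} \tag{4.9}$$

These are Hadamard derivatives, as $f$ is locally Lipschitz, and their components are convex. By (4.1), $\Lambda(\bar x)=\mathbb R_+e_{j(s)}$ on $\Gamma_s=f^{-1}(B_s)$. This proves c).

*Step 4: the Abadie conditions.* Let $\bar x\in\Gamma$, let $v=(z,u)\in C_d(\bar x)$ be a unit vector, and let $i\in I$. We must show that $v\in Z(Q^i;\bar x)$.

If $\sigma(u)=0$, then $U_s(tu)=0$ for all $s$ and all $t\ge0$. So $f=f^0$ on the ray $\bar x+\mathbb R_+v$, and (4.7) applies.

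Suppose that $\sigma(u)>0$. By (4.9), $\bar x$ lies in no $\Gamma_s$. The numbers $\delta_s=\operatorname{dist}(\bar x,\Gamma_1\cup\dots\cup\Gamma_s)$ are then positive and nonincreasing, and

$$\liminf_{s\to\infty}R_{s+1}/\delta_s=0. \tag{4.10}$$

This is clear if $\delta_s$ is eventually constant. Otherwise $\delta_{s+1}<\delta_s$ for infinitely many $s$. For those $s$, the distance in (4.8) is at most $2\delta_s$, so $R_{s+1}/\delta_s\le2/(s+1)$.

Define $r_s$ by $(c_0r_s|u|)^\vartheta=R_{s+1}$. Then $r_s\to0$, and (4.10) gives infinitely many $s$ with $r_s+r_s^\vartheta\le\delta_s$. Take such an $s$ and any $t\in[c_0r_s,r_s]$.

- For $s'>s$, we have $|tu|^\vartheta\ge R_{s+1}\ge R_{s'}$.
- For $s'\le s$, we have $\operatorname{dist}_{\Gamma_{s'}}(\bar x+tv)\ge\delta_s-r_s\ge|tu|^\vartheta$.

Thus $\bar x+tv$ lies in no $V_{s'}$, and $f=f^0$ there. Applying (4.7) with $r=r_s$ gives $v\in Z(Q^i;\bar x)$. This proves (2.2), hence (2.1), and completes the proof. □

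**Remark 4.5.** *a) Example 4.1, Theorem 4.4 and Theorem 4.3 show that the bounds in parts a), b) and c) of Theorem 3.4, respectively, are sharp for all $p\ge2$ and $m\ge1$.*

*b) In Theorems 4.3 and 4.4, every hypothesis of [15, Theorem 4.5] other than closedness holds with $K=\mathbb R^n$ at every Pareto minimum, in both the Dini and the Hadamard versions. Nothing is asserted about Pareto minima that are only local. The multiplier cone $\mathbb R_+e_j$ cannot be made smaller, since the Fritz John theorem always supplies a nonzero multiplier.*

*c) The Abadie condition cannot be omitted from Theorem 3.4. For the smooth map $y\mapsto(y,-\psi(\sum_ky_k))$ on $\mathbb R^{p-1}$, with $\psi$ as in Theorem 4.3, every point is a Pareto minimum and no point of $D$ has positive multipliers. Variables on which the map does not depend may be added.*

**Remark 4.6.** *In Theorems 4.3 and 4.4 one can also arrange that $f$ maps the set of Pareto minima homeomorphically onto the front.*

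For this, use in Lemma 4.2 a map $\gamma:\mathbb R^l\to\mathbb R^N$ with $|\gamma(y)-\gamma(y')|^\alpha$ comparable to $|y-y'|$. Such maps exist for $l=1$ and $1<\alpha<N$ by Assouad [1], and for $N\ge l+1$ and $\alpha>1$ close to $1$ by David and Toro [4]. Take $\Gamma=\gamma(\mathbb R^l)\times\{0\}$ and $Y_0=\gamma^{-1}$. If a segment of length $r$ stayed within $r/k$ of $\Gamma$, dividing it into $k\ge4$ equal parts would give $r^\alpha\lesssim k(3r/k)^\alpha$. This is false for large $k$, so the rest of the proof of the lemma is unchanged.
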